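# A Non-Oblivious Multiswap Local Search for Metric k-Median with Locality Gap Below 2.35

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local search for metric $k$-median when swaps are judged by a potential function instead of the service cost. In our potential, the contribution of a client depends only on its distances to the open facilities. We prove that, for every $\epsilon>0$ and a suitable swap size $p=O(\epsilon^{-5})$, every locally optimum set of $k$ facilities costs at most $336/143+\epsilon$ times the optimum with $k$ facilities. The locality gap is thus below $2.35$ for a large enough constant $p$. Arya et al. showed that the gap is $3+2/p$ when the service cost itself guides the search. The best earlier bound we know for any such potential is $2.836+\epsilon$, due to Cohen-Addad, Gupta, Hu, Oh, and Saulpic, and it compares the local optimum with solutions having fewer than $k$ facilities. We also show that the gap of our procedure is at least $7/3$ for every constant $p$.

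**Key words.** $k$-median, non-oblivious local search, locality gap

**AMS subject classifications.** 68W25, 90B80, 90C59

## 1. Introduction.

In the metric $k$-median problem one opens $k$ facilities so that the total distance from the clients to their nearest open facilities is as small as possible. A simple way to attack the problem is to keep $k$ facilities open and to exchange a few of them for closed ones as long as this helps. The worst ratio between the cost of a solution at which this process stops and the optimum cost is called its *locality gap*. We ask how small this gap can be made.

Arya et al. [2] proved that the gap is $3+2/p$ when up to $p$ facilities are exchanged at a time, and Gupta and Tangwongsan [11] later simplified the proof. The bound is tight, so a better gap with the same moves requires a different rule for accepting them. A search guided by an auxiliary potential is called *non-oblivious* [1, 13]. Filmus and Ward [10] used such a search for submodular maximization. Cohen-Addad, Gupta, Hu, Oh, and Saulpic [8] brought the idea to $k$-median by charging each client, in addition, for a truncated distance to its second nearest facility. They showed that a local optimum with $k$ facilities costs at most $2.836+\epsilon$ times any solution with $k-r(\epsilon)$ facilities. Both $r(\epsilon)$ and their swap size are at least exponential in $1/\epsilon$. They also reported experiments, without a proof, suggesting that a potential using three facilities might give $2.69$.

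Other methods give better approximation ratios. Li and Svensson [14] obtained $1+\sqrt3+\epsilon$, and a series of improvements led to the $2+\epsilon$ of Cohen-Addad et al. [7]. In 2026, Buhai et al. [4] and Byrka et al. [5] went below 2, and a preprint of OpenAI [16] reached $1+2/e+\epsilon$, matching the hardness bound (see [12, 16]). Local search appears as a component in some of this work [4, 6, 7]. To our knowledge, however, none of it improves the bound of [8] on the cost of an arbitrary local optimum. That bound is the subject of this paper. We do not improve the polynomial-time approximation ratio of the problem.

**Our results.** If a client is at distances $d_1\le d_2\le\cdots\le d_k$ from the open facilities, we charge it

$$\frac13\,d_1+\frac23\,\min_{1\le n\le k}\frac{\frac23 d_1+d_1+d_2+\cdots+d_n}{n}.$$

The potential is the sum of these charges. For $p$-swap local search with this potential we prove the following.

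1. For every $\epsilon>0$ there is a $p=O(\epsilon^{-5})$ for which the locality gap is at most $336/143+\epsilon$, where $336/143<2.3497$. Both the local and the global optimum have $k$ facilities. For fixed $\epsilon$, the same guarantee holds for a version of the search that runs in polynomial time.
2. For every constant $p$ the locality gap is at least $7/3$. The constant $336/143$ is therefore within $0.017$ of the best possible for this potential.

The outline of the analysis comes from earlier work. We add up inequalities for weighted test swaps, as in [2], and build the swaps from a map that sends optimum facilities to nearby open ones, as in [11]. Making this map random, and using spare facilities to keep the swaps from interfering with each other, are ideas of [8]. To dispense with spare facilities we adapt an observation from the study of stable instances [3, 9]: if few optimum facilities are cheap to remove, then almost all of them have an open facility very close by.

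The new ingredients are the potential, the distribution of the map, and the inequality that relates them. The potential and the distribution both take all nearby facilities into account. They are defined by equations resembling the one for the radii of Mettu and Plaxton [15].

Section 2 defines the potential and gives its basic properties. Section 3 contains the algorithm, its analysis, and the lower bound. Section 4 lists some open problems.

## 2. Notation and preliminaries.

We are given finite sets $F$ of facilities and $C$ of clients, an integer $1\le k\le|F|$, and a distance $d$ on $F\cup C$ that is symmetric and obeys the triangle inequality. Distinct points may be at distance zero. For nonempty $U\subseteq F$, let $d(j,U)=\min_{s\in U}d(j,s)$ and $cost(U)=\sum_{j\in C}d(j,U)$. Each client is assigned to one nearest facility of $U$, and $N_U(s)$ is the set of clients assigned to $s$. We write $U-s+o$ for $(U\setminus\{s\})\cup\{o\}$ and $z^+$ for $\max(z,0)$. Throughout, $\gamma=13/9$.

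Fix a client $j$. List the facilities of $U$ as $s_1,s_2,\dots$ in order of their distances $d_1\le d_2\le\cdots$ from $j$. The *level* and the *potential* of $j$ are

$$W_j(U)=\min_{1\le n\le |U|}\frac{\frac23d_1+d_1+\cdots+d_n}{n},\qquad \phi_j(U)=\frac13d_1+\frac23W_j(U).$$

We put $\Phi(U)=\sum_{j\in C}\phi_j(U)$, and we omit the subscript $j$ when it is clear.

For any $\ell$ we have $\sum_i(\ell-d_i)^+=\max_{n\ge0}(n\ell-d_1-\cdots-d_n)$. Hence, when $d_1>0$, the level $W$ is the unique solution of

$$\sum_i (W-d_i)^+=\tfrac23 d_1. \tag{1}$$

We call $s_i$ *active* if $d_i<W$. If $d_1=0$, then $W=0$ and we declare $s_1$ to be the only active facility. For active $s_i$ let $a_i=W-d_i$, so that $\sum a_i=\frac23d_1$. Every active facility is within distance $\frac53d_1$ of $j$.

By the definition of $W$, every nonempty $T\subseteq U$ and every $s\in U$ satisfy

$$\phi(U)\le\Big(\frac13+\frac4{9|T|}\Big)d(j,s)+\frac{2}{3|T|}\sum_{s'\in T}d(j,s'), \tag{2}$$

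with equality when $T$ is the set of active facilities and $s=s_1$. Together with $W\ge d_1$, this has the following consequences.

- We have $d(j,U)\le\phi(U)\le\gamma\, d(j,U)$. The upper bound is attained when only one facility is active.
- If $U'$ contains the active facilities of $U$, then $\phi(U')\le\phi(U)$. In particular, opening a facility never increases the potential.

Suppose that $n$ facilities are active and that $U'$ contains $s_1$ and at least half of them. Taking $T$ in (2) to be the active facilities that lie in $U'$, we get

$$\phi(U')\le\phi(U)+\frac2n\sum_{i\le n:\ s_i\notin U'}a_i. \tag{3}$$

The next lemma says that losing each facility only rarely does little harm.

**Lemma 2.1.** *Let $U,U_1,U_2,\dots$ be finitely many sets, each of potential at most $M$ for client $j$, and let $U_i$ have weight $\omega_i\ge0$. Suppose that each facility of $U$ is absent from sets $U_i$ of total weight at most $\theta$. Then $\sum_i\omega_i(\phi(U_i)-\phi(U))\le5\theta M$.*

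*Proof.* The sets that miss $s_1$ have weight at most $\theta$. By Markov's inequality, those that miss more than half of the active facilities have weight at most $2\theta$. These two kinds contribute at most $3\theta M$. By (3), the other sets contribute at most $2\theta\sum a_i\le2\theta M$. ∎

## 3. The k-median problem.

### 3.1. A local search procedure.

The neighborhood of a set $S$ of $k$ facilities is

$$\mathcal B(S)=\{S'\subseteq F:\ |S'|=k,\ |S'\setminus S|\le p\}.$$

We start from any $k$ facilities and replace $S$ by some $S'\in\mathcal B(S)$ with $\Phi(S')<\Phi(S)$ as long as one exists. A set with no such neighbor is *locally optimum*. The locality gap is the supremum, over all instances and all locally optimum $S$, of $cost(S)$ divided by the minimum cost of $k$ facilities.

In the analysis, a *swap* $\langle A,B\rangle$ with $A\subseteq S$, $B\subseteq F$, and $|A|=|B|\le p$ closes $A$ and opens $B$, producing $(S\setminus A)\cup B$. If $B$ meets $S$, the result may have fewer than $k$ facilities. Putting back members of $A$ then gives a member of $\mathcal B(S)$ whose potential is no larger. So no swap decreases the potential of a local optimum.

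If $k=1$, a local optimum minimizes $\Phi$ and is a $\gamma$-approximation. From now on $k\ge2$, and $S$ is an arbitrary set of $k$ facilities.

### 3.2. The analysis for one client.

We give every facility $o\in F$ a random *partner* $\tau(o)\in S$. If $d(o,S)>0$, let $R$ be the unique positive number with

$$\sum_{s\in S}\Big(1-\frac{d(o,s)}R\Big)^+=\frac23,$$

and let $\tau(o)=s$ with probability $q_s=\frac32\big(1-d(o,s)/R\big)^+$. If $d(o,S)=0$, let $R=0$ and put $q_s=1$ for one facility $s$ at distance zero from $o$, choosing $s=o$ if $o\in S$. In both cases $R\le3\,d(o,S)$ and

$$d(o,s)\ge R\big(1-\tfrac23q_s\big)\quad\text{for all }s\in S,\text{ with equality if }q_s>0. \tag{4}$$

Fix a client $j$ and a facility $o$. Let $x=d(j,S)$, $y=d(j,o)$, and $\Delta_s=\phi(S-s)-\phi(S)$. Note that $\Delta_s\ge0$, and that $\Delta_s=0$ if $s$ is not active. Imagine swapping $\tau(o)$ for $o$ and, in separate moves, closing each other facility of $S$. The expected total change in the potential of $j$ is

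$$D(j,o)=\sum_{s\in S}q_s\big(\phi(S-s+o)-\phi(S)\big)+\sum_{s\in S}(1-q_s)\Delta_s .$$

The two lemmas of this section show that

$$D(j,o)\le\frac73\,y-\frac{143}{144}\,x. \tag{5}$$

In their proofs $s_i,d_i,a_i$, and $W$ refer to $j$ and $S$, and $q_i$ stands for $q_{s_i}$.

**Lemma 3.1** (one active facility). *Inequality (5) holds if $s_1$ is the only active facility.*

*Proof.* Here $\phi(S)=\gamma x$. Let $P=q_1$ and $Q=1-P$. If $Q=0$, then $D(j,o)\le\gamma(y-x)$ and we are done. So let $Q>0$, which implies $o\ne s_1$.

Let $m$ be the number of facilities $s\ne s_1$ with $q_s>0$, and put $w=Q/m\in(0,Q]$. By (4), their average distance from $o$ is $R(3-2w)/3$. Also by (4), $R(1+2Q)/3\le d(o,s_1)\le x+y$. Their average distance from $j$ is therefore at most $y+(x+y)\frac{3-2w}{1+2Q}$. By (2), $\phi(S-s_1)$ is at most $1+\frac4{9m}$ times this average. Hence

$$Q\,\phi(S-s_1)\le\big(Q+\tfrac49w\big)y+L(x+y),\qquad\text{where } L=\frac{(Q+\frac49w)(3-2w)}{1+2Q}.$$

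We have $\phi(S-s_1+o)\le\gamma y$. For $s\ne s_1$, the set $S-s+o$ contains both $s_1$ and $o$, so by (2) its potential is at most

$$h(x,y)=\min\big\{\gamma x,\ \tfrac89\min(x,y)+\tfrac13\max(x,y)\big\}.$$

These bounds give $D(j,o)\le\frac73y-x+H(x,y)$, where

$$H(x,y)=\big(Q+\tfrac49w-\tfrac89\big)y-\tfrac49x+(L-\gamma Q)(x+y)+Q\,h(x,y).$$

It remains to prove $H(x,y)\le x/144$. For fixed $Q$ and $w$, the function $H$ is linear on each of the three cones between consecutive rays through $(1,0)$, $(1,1)$, $(3,5)$, and $(0,1)$. It suffices to check these four points, where $h$ equals $\frac13$, $\frac{11}9$, $\frac{13}3$, and $0$, respectively.

1. We have $H(1,0)=L-\frac{10}9Q-\frac49$, and so
$$9(1+2Q)H(1,0)=-(4-9Q+20Q^2)-(18Qw+8w^2-12w).$$
The first bracket is at least $2$. The second is at least $26w^2-12w\ge-2$. Thus $H(1,0)\le0$.

2. We have $H(1,1)=2L-\frac23Q+\frac49w-\frac43$, and so
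$$(1+2Q)H(1,1)=-\tfrac49(P-w)(3P-4w)\le P^2/36.$$
The middle expression is positive only if $w>\frac34P$, which forces $Q>\frac37$ and $P<\frac47$. Thus $H(1,1)\le\frac4{819}<\frac1{144}$.

3. We have $H(3,5)=8L-\frac{20}9(Q-w)-\frac{52}9$. With $v=P-w$,
$$(1+2Q)H(3,5)=-\tfrac49\,v\,\big(3(2Q-1)+16v\big).$$
If $Q\le\frac12$, then $v\ge1-2Q\ge0$ and the right side is nonpositive. Otherwise it is at most $(2Q-1)^2/16\le(1+2Q)/48$. Thus $H(3,5)\le\frac3{144}$.

4. We have $H(0,1)=\frac18H(3,5)-\frac16(Q-w)-\frac16<0$. ∎

When several facilities are active, closing any one of them raises the level. We show that the more it does so, the more likely that facility is to be the partner of $o$.

**Lemma 3.2** (several active facilities). *If $n\ge2$ facilities are active, then (5) holds and $\sum_{s\in S}\Delta_s\le x$.*

*Proof.* Here $x>0$, and we scale so that $x=1$. Then $W=1+a_1$ and $\phi(S)=1+\frac23a_1$. Put

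$$\nu=n-1,\qquad \lambda=\frac12+\frac2{3\nu},\qquad \delta=\frac{na_1-\frac23}{\nu}.$$

The numbers $a_1\ge\cdots\ge a_n>0$ add up to $\frac23$. It follows that $0\le\delta\le a_1\le\frac23$, that $a_i\le\frac13$ for $i\ge2$, and that $d_2-1=a_1-a_2\le\delta$.

*The cost of closing a facility.* For $i\le n$ define $\ell_i=W+e_i$ by

$$\sum_{s\in S-s_i}(\ell_i-d(j,s))^+=\tfrac23. \tag{6}$$

At $W+a_i/\nu$ the other active facilities alone contribute $\frac23$ to this sum, so $0\le e_i\le a_i/\nu$.

For $i\ge2$, the level of $S-s_i$ is $\ell_i$, and hence $\Delta_{s_i}=\frac23e_i$. Closing $s_1$ raises the distance to the nearest facility by at most $\delta$, and the right side of (1) by at most $\frac23\delta$. Since $\nu$ remaining facilities are closer than $\ell_1$, the level of $S-s_1$ is at most $\ell_1+\frac{2\delta}{3\nu}$. Hence $\Delta_{s_1}\le\frac23(\lambda\delta+e_1)$. In particular $\sum_s\Delta_s\le\frac23(\frac79+\frac23)<1$, as claimed.

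Using $\phi(S-s+o)\le\gamma y$, we obtain $D(j,o)\le\gamma y-1+\frac23X$, where

$$X=(1-q_1)(\lambda\delta+e_1)+\sum_{i=2}^n(1-q_i)e_i-a_1 .$$

So (5) will follow from

$$X\le\tfrac43y+\tfrac1{96}. \tag{7}$$

We always have $X\le\lambda\delta+\frac2{3\nu}-a_1=(\lambda-1)\delta+a_1/\nu\le\frac76a_1$. We may therefore assume $y<\frac78a_1\le\frac7{12}$.

*A lower bound on $q_i$.* By (4), every $s$ with $q_s>0$ satisfies

$$d(j,s)\le R+y-\tfrac23Rq_s. \tag{8}$$

If $W>R+y$, then (1) and (8) give $\frac23\ge(W-R-y)+\frac23R\ge\frac23(W-y)$. This is impossible, because $W-y=1+a_1-y>1$. So $W\le R+y$, and (8) holds for every active facility as well.

We claim that, for $i\le n$,

$$\tfrac23q_i\Big(\ell_i+\frac1{3\nu}\Big)\ \ge\ \ell_i-d_i-2y\ =\ a_i+e_i-2y. \tag{9}$$

By (4) we have $R(1-\frac23q_i)\le d_i+y$. If $\ell_i\le R+y$, this gives $(\ell_i-y)(1-\frac23q_i)\le d_i+y$, which implies (9).

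Suppose instead that $\ell_i>R+y$. In (6), apply (8) to all facilities of $S-s_i$ that are active or have $q_s>0$. There are at least $\nu$ of them, so $\frac23\ge\nu(\ell_i-R-y)+\frac23R(1-q_i)$. Equivalently,

$$\ell_i-y-\frac2{3\nu}\le R\Big(1-\frac{2(1-q_i)}{3\nu}\Big).$$

Multiplying by $1-\frac23q_i$ and using $d_i+y\ge1$, we get

$$\Big(\ell_i-y-\frac2{3\nu}\Big)\big(1-\tfrac23q_i\big)\le(d_i+y)\Big(1-\frac{2(1-q_i)}{3\nu}\Big)\le d_i+y-\frac{2(1-q_i)}{3\nu}.$$

This rearranges to $\ell_i-d_i-2y\le\frac23q_i(\ell_i-y+\frac1{3\nu})$, and (9) follows.

*Substituting the bound.* Let $E=1+\frac1\nu+\delta$ and $f=\frac3{2E}$. We have $\ell_i+\frac1{3\nu}\le1+\frac{na_1}\nu+\frac1{3\nu}=E$, so (9) gives $q_i\ge f(a_i+e_i-2y)$. Therefore

$$X\le(\lambda\delta+e_1)\big(1-f(a_1+e_1)\big)+\sum_{i=2}^ne_i\big(1-f(a_i+e_i)\big)-a_1+2fy\Big(\lambda\delta+\frac2{3\nu}\Big).$$

We now replace each $e_i$ by its upper bound $a_i/\nu$. For $i\ge2$ this can only increase the right side, since on $[0,a_i/\nu]$ its derivative in $e_i$ is

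$$1-f(a_i+2e_i)\ge1-\frac{\nu+2}{2(\nu+1)}>0.$$

The first term is a quadratic in $e_1$ with leading coefficient $-f$. Its derivative at $a_1/\nu$ is $-b/E$, where

$$b=\frac1{n\nu}-1+\delta\Big(\frac12+\frac3{2n}+\frac{3\lambda}2\Big).$$

So on $[0,a_1/\nu]$ it exceeds its value at $a_1/\nu$ by at most $(b^+)^2/(6E)$.

Next, $a_1=(\frac23+\nu\delta)/n$, and the other $a_i$ have mean $(\frac23-\delta)/n$. By convexity, $\sum a_i^2\ge(\frac49+\nu\delta^2)/n$. Hence

$$X\le\frac2{3n\nu}+\Big(\lambda-\frac\nu n\Big)\delta-f\Big[\lambda\delta\Big(\frac2{3\nu}+\delta\Big)+\frac4{9\nu^2}+\frac{\delta^2}\nu\Big]+\frac{(b^+)^2}{6E}+2fy\Big(\lambda\delta+\frac2{3\nu}\Big).$$

Subtracting $\frac43y$ and multiplying by $E=\frac n\nu+\delta$ yields

$$E\big(X-\tfrac43y\big)\le\delta\Big(\lambda-1+\frac2{3n\nu}\Big)-\delta^2\Big(\frac\lambda2+\frac\nu n+\frac3{2\nu}\Big)+\frac{(b^+)^2}6+y\Big(\frac\delta6+\frac{2\delta}\nu+\frac2{3\nu}-\frac43\Big). \tag{10}$$

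We finish with three cases.

1. *$\nu\ge2$.* Then $\lambda\le\frac56$. The first bracket of (10) is at most $-\frac16+\frac19<0$, the second is at least $1$, and the last is at most $\frac76\delta-1<0$. Also $b\le\frac94\delta$, so $(b^+)^2/6\le\delta^2$. Thus $X\le\frac43y$.

2. *$\nu=1$ and $\delta\ge\frac16$.* Then $\lambda=\frac76$ and $b=3\delta-\frac12\ge0$. The right side of (10) equals
$$\tfrac1{24}-\tfrac{13}{12}\delta^2+y\big(\tfrac{13}6\delta-\tfrac23\big).$$
This is linear in $y$. At $y=0$ it is at most $\frac{20}{1728}$, and at $y=\frac7{12}$ it equals $\frac{37}{1728}-\frac{13}{12}(\delta-\frac7{12})^2$. Since $E/96\ge\frac{39}{1728}$, we get (7).

3. *$\nu=1$ and $\delta<\frac16$.* Here $a_1=\frac13+\frac\delta2$ and $a_2=\frac13-\frac\delta2$. As $b<0$, the argument above gives
$$(1-q_1)(\lambda\delta+e_1)\le(\lambda\delta+a_1)(1-2fa_1+2fy)=\frac{(1+5\delta)(2-\delta+6y)}{6(2+\delta)}.$$
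For $s_2$ we use (9) directly. Since $\ell_2+\frac13\le W+a_2+\frac13=2$, we have $q_2\ge\frac34(a_2+e_2-2y)$. The resulting bound on $(1-q_2)e_2$ increases with $e_2$ on $[0,a_2]$, so
$$(1-q_2)e_2\le a_2\big(1-\tfrac32a_2+\tfrac32y\big)=\tfrac16-\tfrac38\delta^2+\big(\tfrac12-\tfrac34\delta\big)y.$$
Adding the two bounds and subtracting $a_1$,
$$X\le\frac{\delta-4\delta^2}{3(2+\delta)}-\frac38\delta^2+\Big(1+\frac74\delta\Big)y\le\frac\delta6-\frac{25}{24}\delta^2+\frac43y\le\frac1{150}+\frac43y.$$

This proves (7) in all cases. ∎

### 3.3. The swaps.

The moves that define $D(j,o)$ are not all swaps. We now imitate them by weighted swaps, first for a comparison solution with fewer than $k$ facilities. The *value* of a weighted family of swaps is the weighted sum of the changes in $\Phi$ that they cause, each being applied to $S$. In what follows $t\ge2$ is an integer, and all constants hidden by $O(\cdot)$ are absolute.

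**Lemma 3.3** (spare facilities). *Let $O\subseteq F$ satisfy $1\le|O|\le k-t^3$. There is a family of swaps of size at most $t$, of total weight at most $k$, whose value is at most*

$$\frac73cost(O)-\frac{143}{144}cost(S)+O(1/t)\big(cost(O)+cost(S)\big). \tag{11}$$

*Proof.* Draw the partners $\tau(o)$ for all $o\in O$ and fix the outcome. For $s\in S$ let $B_s=\{o\in O:\tau(o)=s\}$. Call $s$ *idle* if $B_s$ is empty, *light* if $1\le|B_s|\le t$, and *heavy* otherwise. The number $I$ of idle facilities is at least $t^3$. Consider the following random swaps.

- For each light $s$, open $B_s$, and close $s$ together with a uniformly random set of $|B_s|-1$ idle facilities.
- For each heavy $s$ and each $o\in B_s$, open $o$ and close one uniformly random idle facility.

Our family consists of all outcomes of these random swaps, weighted by their probabilities. Its total weight is at most $|O|$.

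The total number of idle facilities drawn is at most $(1+\frac1t)\sum_{s\text{ not idle}}(|B_s|-1)\le(1+\frac1t)I$. Any one random swap draws a given idle facility with probability at most $t/I\le1/t^2$. This remains true when we condition on its drawing another given idle facility. With $\theta=2/t^2$, the family therefore has the following properties.

1. The swaps that open $o\in O$ have total weight $1$ and include all swaps that close $\tau(o)$. Among them, those closing any other given facility have weight at most $\theta$.
2. The swaps that close a given facility have weight at most $1+\frac1t$.
3. The swaps that close two given facilities together have weight at most $\theta$.

Fix $j\in N_O(o)$, keep the notation of section 3.2, and let $M=6(x+y)$. Since $d(j,\tau(o))\le y+R\le4(x+y)$, every set containing $o$ or $\tau(o)$ has potential at most $M$ for $j$. We also have $\sum_{s\ne\tau(o)}\Delta_s\le M$. This follows from Lemma 3.2 if several facilities are active, and otherwise the sum has at most one nonzero term.

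First consider the swaps that open $o$. By property 1 and Lemma 2.1 with $U=S-\tau(o)+o$, their weighted effect on $\phi_j$ is at most

$$\phi(S-\tau(o)+o)-\phi(S)+5\theta M.$$

Every other swap $\langle A,B\rangle$ leaves $\tau(o)$ open, and we bound its effect by the nonnegative quantity $\phi(S\setminus A)-\phi(S)$. Let $n$ be the number of active facilities. Let $T$ be the set of active facilities if $n<2t$, and let $T=\{s_1\}$ otherwise.

For $s\in T-\tau(o)$, apply Lemma 2.1 to $U=S-s$ and to the sets $S\setminus A$ of those swaps that close $s$ and do not open $o$. By properties 2 and 3, these swaps contribute at most $(1+\frac1t)\Delta_s+5\theta M$.

The remaining swaps close no member of $T$. If $n<2t$, they contribute nothing. If $n\ge2t$, each of them keeps $s_1$ and at least half of the active facilities. By (3) and property 2, they then contribute at most $(1+\frac1t)\frac2n\cdot\frac23x\le x/t$.

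Since $|T|\le2t$, the weighted effect of the whole family on $\phi_j$ is at most

$$\phi(S-\tau(o)+o)-\phi(S)+\sum_{s\ne\tau(o)}\Delta_s+O(1/t)(x+y).$$

The expectation of this bound over $\tau$ is $D(j,o)+O(1/t)(x+y)$. Summing (5) over the clients shows that the expected value of the family is at most (11). Some outcome of $\tau$ therefore gives the required family. ∎

We next remove the assumption that $O$ is smaller than $S$.

**Lemma 3.4** (no spare facilities). *Let $|O|=k$. There is a family of swaps of size at most $4t^5$, of total weight at most $k+1$, whose value satisfies a bound of the form (11).*

*Proof.* Let $\Gamma=cost(O)+cost(S)$. If $\Gamma=0$ the empty family suffices, so let $\Gamma>0$. For $o\in O$ let $g_o=d(o,O-o)$, and call $o$ *cheap* if $|N_O(o)|\,g_o\le\Gamma/t^4$.

Suppose that at least $3t^3$ facilities are cheap. Draw an arc from each member of $O$ to one nearest other member. A graph of out-degree one is 3-colorable, so some color class contains $t^3$ cheap facilities. Delete these from $O$. Their chosen neighbors remain, and so the cost grows by at most $\Gamma/t$. Lemma 3.3, applied to the smaller solution, gives the required family.

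Now suppose that fewer than $3t^3$ facilities are cheap. Call $o$ *far* if $d(o,S)\ge g_o/t$. By the triangle inequality, $\sum_o|N_O(o)|\,d(o,S)\le\Gamma$. A far facility that is not cheap contributes more than $\Gamma/t^5$ to this sum. Hence at most $t^5+3t^3\le2t^5$ facilities are far.

The sets $Z_o=\{s\in S:d(o,s)<g_o/2\}$ are disjoint, and $Z_o$ is nonempty unless $o$ is far. Since $|S|=|O|$, at most $2t^5$ of these sets have two or more elements. Call $o$ *matched* if it is not far and $Z_o$ consists of a single facility, which we denote by $s_o$. Then $d(o,s_o)<g_o/t$, and at most $4t^5$ members of $O$ are unmatched.

We give weight $1$ to each single swap $\langle s_o,o\rangle$ with $o$ matched. We also give weight $1$ to one *large* swap, possibly empty. It opens all unmatched members of $O$ and closes all members of $S$ that are not of the form $s_o$.

Fix $j\in N_O(o)$, with $x$ and $y$ as before, and let $\sigma=x+y$. Every active facility is within $y+\frac53x\le2\sigma$ of $o$. There are two cases.

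1. *$o$ is matched and $g_o>4\sigma$.* All active facilities lie in $Z_o$, so $s_o$ is the only one. The swap $\langle s_o,o\rangle$ changes $\phi_j$ by at most $\gamma y-x$. The other swaps keep $s_o$ and do not increase $\phi_j$.

2. *$o$ is unmatched or $g_o\le4\sigma$.* After the large swap, some facility within $4\sigma/t$ of $o$ is open. This swap therefore changes $\phi_j$ by at most $\gamma(y+4\sigma/t)-x$.

   A single swap $\langle s_{o'},o'\rangle$ can increase $\phi_j$ only if $s_{o'}$ is active. In that event $g_{o'}\le4\sigma$. For $o'=o$ this is the assumption of the case, and for $o'\ne o$ it follows from $g_{o'}\le d(o',o)\le g_{o'}/2+2\sigma$. Thus $d(o',s_{o'})\le4\sigma/t$.

   Take the instance of (2) that holds with equality for $S$, and replace $s_{o'}$ by $o'$ in it. This is allowed because $Z_{o'}=\{s_{o'}\}$ implies $o'\notin S-s_{o'}$. The swap therefore increases $\phi_j$ by at most $4\sigma/t$ times the coefficient of $d(j,s_{o'})$. The coefficients add up to at most $\gamma$, so all single swaps together contribute at most $4\gamma\sigma/t$.

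Summing over the clients, the value of the family is at most $\gamma\,cost(O)-cost(S)+8\gamma\Gamma/t$. ∎

Our main result follows by applying Lemma 3.4 to a local optimum.

**Theorem 3.5.** *For every $\epsilon\in(0,1)$ there is a $p=O(\epsilon^{-5})$ such that $p$-swap local search with the potential $\Phi$ has locality gap at most $336/143+\epsilon$ for metric $k$-median. For fixed $\epsilon$ and rational distances, a version that accepts only sufficiently large improvements runs in polynomial time and has the same guarantee.*

*Proof.* Let $p=4t^5$, let $O$ be an optimum solution with $|O|=k$, and put $\eta=1/(t(k+1))$. Suppose that no neighbor of $S$ has potential below $(1-\eta)\Phi(S)$. This holds, in particular, for every local optimum. The family of Lemma 3.4 then has value at least $-\Phi(S)/t\ge-\gamma\,cost(S)/t$. Hence

$$\Big(\frac{143}{144}-O(1/t)\Big)cost(S)\le\Big(\frac73+O(1/t)\Big)cost(O).$$

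Since $\frac73\cdot\frac{144}{143}=\frac{336}{143}$, a suitable $t=O(1/\epsilon)$ gives the stated bound.

For the running time, accept a neighbor only if its potential is below $(1-\eta)\Phi(S)$. After the distances are scaled to integers, every potential is either $0$ or at least $1$. Starting from $S_0$, the search therefore makes $O(tk\log(2+\Phi(S_0)))$ steps. Each step evaluates $\Phi$ on $|F|^{O(p)}$ sets. ∎

### 3.4. A nearly tight example.

Fix $p$ and let $k>p+1$. The facilities are two disjoint sets $S$ and $O$, each of size $k$. For every pair $(s,o)\in S\times O$ there is a client joined to $s$ and to $o$ by edges of length $1$. In addition, $N=\lfloor2(k-p-1)/3\rfloor$ clients are located at each $o\in O$. Distances are shortest-path lengths. Then $cost(O)=k^2$ and $cost(S)=k^2+2kN$, so the ratio of the two costs tends to $7/3$ as $k$ grows.

The client of the pair $(s,o)$ is at distance $3$ from all facilities other than $s$ and $o$. Its potential is $\frac{11}9$ if both are open, $\frac{13}9$ if exactly one is open, and at least $3$ if neither is.

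Consider exchanging $r$ facilities of $S$ for $r$ facilities of $O$, where $1\le r\le p$. Among the pair clients, $r(k-r)$ have their potential raised by at least $\frac{14}9$, another $r(k-r)$ have it lowered by $\frac29$, and the rest are unaffected. Each of the $rN$ clients at a newly opened facility saves $2(1+\frac4{9k})$. The clients at the other members of $O$ save nothing, because the new facilities are at distance $4>\frac53\cdot2$ from them and so are inactive. The total change in $\Phi$ is at least

$$r\Big(\frac43(k-p)-2N\Big(1+\frac4{9k}\Big)\Big)>0.$$

So $S$ is locally optimum, which proves the following.

**Theorem 3.6.** *For every constant $p$, the locality gap of $p$-swap local search with the potential $\Phi$ is at least $7/3$.*

## 4. Conclusions and open problems.

We have shown that, with swaps of a large enough constant size, a change of objective lowers the locality gap for metric $k$-median from about $3$ to a value between $7/3$ and $2.35$. No extra facilities are needed.

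By Theorem 3.6, a substantially smaller gap requires a different potential. We do not know whether a potential that depends only on each client's distances to the open facilities can reach $2$, or even $1+2/e$. Our bound also says nothing about small swap sizes, and the error term $O(p^{-1/5})$ decays much more slowly than the $2/p$ of [2]. It remains open whether this dependence can be improved.
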